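\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the optimal dimension of $\varphi$-sub-Gaussian random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15; 60B20; 60G17}
\keywords{$\varphi$-sub-Gaussian distribution; Generic chaining;
Johnson--Lindenstrauss lemma; Restricted isometry property; Lower bounds.}

\begin{abstract}
Let $\varphi$ be a normalized Orlicz function with $\varphi(x)/x^2$
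nondecreasing. For every subset $T$ of the sphere, we determine up to
constant factors how many independent isotropic $\varphi$-sub-Gaussian rows a
matrix needs, in the worst case over their law, to preserve the norms on $T$
with a fixed distortion. The answer is governed by the largest moment, of order
$\log m$, of the supremum of a single row over $T$. This quantity can be
polynomially smaller than Talagrand's chaining functional. As applications, we
find the optimal number of rows for the restricted isometry property of sparse
vectors and of low-rank matrices at fixed distortion, and for the
Johnson--Lindenstrauss lemma on $N$ points at every distortion below $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an $m\times n$ random matrix whose rows $X_1,\dots,X_m$ are
independent and isotropic, that is, centered with identity covariance. Given
$T\subset S^{n-1}$, we ask how large $m$ must be for
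\begin{equation}\label{JL}
(1-\varepsilon)\sqrt m\le |At|\le(1+\varepsilon)\sqrt m
\qquad\text{for all }t\in T
\end{equation}
to hold with large probability. For the normalized differences of $N$ points
this is the Johnson--Lindenstrauss lemma, and for sparse vectors it is the
restricted isometry property. Gordon \cite{Go} showed that Gaussian rows
satisfy \eqref{JL} once $m\gtrsim\varepsilon^{-2}g(T)^2$, where $g(T)$ is the
Gaussian width. His theorem was extended to sub-Gaussian rows by Klartag and
Mendelson \cite{KM}, Dirksen \cite{Di}, and Liaw, Mehrabian, Plan and Vershynin
\cite{LMPV}, among others.

Chen, Li, Liu and Wang \cite{CLLW} developed generic chaining for
$\varphi$-sub-Gaussian processes. If
$\E e^{\ip\theta X}\le e^{\varphi(|\theta|)}$ for all $\theta$, their
Theorem 4.1 gives
\begin{equation}\label{chain}
\Big(\E\sup_{t\in T}|\ip Xt|^p\Big)^{1/p}\lesssim
\gamma_{\varphi,p}(T)+\varphi^{*(-1)}(p),
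\end{equation}
where $\gamma_{\varphi,p}$ is a distribution-dependent Talagrand functional.
They also state a Johnson--Lindenstrauss lemma for this class, with
$C_\varphi\varepsilon^{-2}\log N$ rows. Chaining bounds for \eqref{JL} beyond
the sub-Gaussian case are due to Mendelson \cite{M10,M16} and Mendelson and
Paouris \cite{MP}. Recently Diao, Hu, Ulyanov and Wang \cite{DHUW} treated
$\psi_\alpha$ rows in terms of $\gamma_\alpha(T)$.

The functional $\gamma_\alpha$ cannot be the final answer. For the whole sphere,
$\gamma_1^2$ is of order $n^2$, while Adamczak, Litvak, Pajor and
Tomczak-Jaegermann \cite{ALPT} proved that $O(n)$ sub-exponential rows of length
$O(\sqrt n)$ suffice. For sparse vectors and log-concave rows, the same authors
with Lata{\l}a \cite{ALLPT} obtained bounds that are sharp up to an iterated
logarithm. To our knowledge, no bound was known that is sharp for every $T$
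when the tails are heavier than Gaussian.

We give such a bound, for every $\varphi$ that is normalized near the origin and
has $\varphi(x)/x^2$ nondecreasing; see \eqref{ass}. Let $W_{\varphi,p}(T)$ be the
supremum of the left side of \eqref{chain} over all $X$ as above. Let
$\delta\le1/10$ and $p=\log(em/\delta)$. For rows of $\varphi$-sub-Gaussian norm
at most $2$, we prove that \eqref{JL} holds with probability at least $1-\delta$
if
\begin{equation}\label{suff}
m\gtrsim\varepsilon^{-2}\big(W_{\varphi,1}(T)^2+\log(1/\delta)\big)
+\varepsilon^{-1}W_{\varphi,p}(T)^2 .
\end{equation}
Conversely, \emph{for every} $T$, if \eqref{JL} holds with this probability for
all such rows, then
\begin{equation}\label{nec}
m\gtrsim\varepsilon^{-1}W_{\varphi,p}(T)^2 .
\end{equation}
For fixed $\varepsilon$ the two conditions agree. Thus $\gamma_{\varphi,p}$ can be
replaced by $W_{\varphi,p}$, and by nothing smaller. In the worst case, a single
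large row is the only obstruction to an embedding with fixed distortion.

The width can be computed in the standard examples. For $\psi_\alpha$ rows with
$1\le\alpha\le2$, whose coordinates may be arbitrarily dependent, the optimal
number of rows at fixed distortion is of order
\[
s\log(en/s)\,(\log en)^{2/\alpha-1}
\qquad\text{and}\qquad
\min\{rd^{2/\alpha},\ d^2(\log ed)^{2/\alpha-1}\}
\]
for $s$-sparse vectors in $\R^n$ and for $d\times d$ matrices of rank $r$,
respectively. A bound in terms of $\gamma_\alpha$ requires at least
$(s\log(en/s))^{2/\alpha}$ and $(rd)^{2/\alpha}$ rows. We also show that the
dimension $C_\varphi\varepsilon^{-2}\log N$ stated in \cite[Section 5.2]{CLLW} is
insufficient whenever $\varphi(x)/x^2$ is unbounded, and we give the correct one.

The main difficulty is that the rows on which $At$ is large depend on $t$, so a
union bound must be paid for. We show that a sum of rows conditioned on a rare
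event can be tilted so that it becomes a short deterministic vector plus a
centered vector with good tails. A Bellman function then adds these centered
vectors over all scales with no logarithmic loss.

Throughout, $L$ is a universal constant that may change from line to line and
does not depend on $\varphi$. The symbols $\lesssim$ and $\asymp$ refer to such
constants, and $|\cdot|$ is the Euclidean norm. Section 2 contains the facts on
$\varphi$-sub-Gaussian vectors that we need, and Section 3 studies the widths.
The main theorems are stated and proved in Section 4. Section 5 is devoted to
applications, and Section 6 to what remains open.

\section{$\varphi$-sub-Gaussian random vectors}

We assume that $\varphi:\R\to[0,\infty]$ is even, convex and lower
semicontinuous, and that
\begin{equation}\label{ass}
\varphi(x)/x^2\ \text{is nondecreasing on }(0,\infty),\qquad
x^2/2\le\varphi(x)\le x^2\ \text{ for }|x|\le1 .
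\end{equation}
The first condition says that the allowed tails are no lighter than Gaussian.
The second is a normalized form of the $Q$-condition of \cite{BK,CLLW}. We shall
often use that $\varphi(x)\ge x^2/2$ for all $x$, that
$\varphi(cx)\le c^2\varphi(x)$ for $|c|\le1$, and hence that
$\sum_i\varphi(x_i)\le\varphi((\sum_i x_i^2)^{1/2})$.

\begin{definition}
For a random vector $X$ in $\R^n$, we write $\tau_\varphi(X)\le K$ if
$\E e^{\ip\theta X}\le e^{\varphi(K|\theta|)}$ for all $\theta\in\R^n$. For
$p\ge1$, let $\K_p$ be the class of random vectors $Y$ such that
$\E e^{\ip\theta Y}\le e^{p+\varphi(|\theta|)}$ for all $\theta\in\R^n$.
\end{definition}

\begin{remark}
Condition \eqref{ass} holds for $e^{|x|}-|x|-1$ and for $e^{x^2/2}-1$. It holds
for $\max\{x^2,|x|^\beta\}/2$ with $\beta\ge2$, which describes centered
$\psi_\alpha$ vectors with $1/\alpha+1/\beta=1$. Sub-exponential vectors
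($\alpha=1$) correspond to $\varphi(x)=x^2/2$ on $[-1,1]$ and $\varphi=\infty$
elsewhere.
\end{remark}

For $p\ge1$, put
\[
\lambda_p=\max\{x:\varphi(x)\le p\},\qquad \omega(p)=p/\lambda_p .
\]
By \eqref{ass}, $1\le\lambda_p\le\sqrt{2p}$ and
$\lambda_p\le\lambda_q\le\sqrt{q/p}\,\lambda_p$ for $p\le q$. Therefore
\begin{equation}\label{om}
\sqrt{p/2}\le\omega(p)\le p,\qquad
\sqrt{q/p}\;\omega(p)\le\omega(q)\le(q/p)\,\omega(p).
\end{equation}
In particular, $p/\lambda_p^2=\omega(p)^2/p$ is nondecreasing. For $x>\lambda_p$,
\eqref{ass} gives $\varphi(x)\ge px^2/\lambda_p^2$, so
\begin{equation}\label{young}
\max\{\omega(p)x,\ px^2/\lambda_p^2\}\le p+\varphi(x)\qquad(x\ge0).
\end{equation}
It follows that $\omega(p)\le\varphi^{*(-1)}(p)\le2\omega(p)$. In the
$\psi_\alpha$ case, $\omega(p)\asymp p^{1/\alpha}$. If $\tau_\varphi(X)\le1$ and
$|\theta|=1$, Chernoff's bound gives
$\P(|\ip X\theta|\ge2\omega(q))\le2e^{-q}$ for $q\ge1$, and hence
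\begin{equation}\label{mom}
(\E|\ip X\theta|^p)^{1/p}\le L\omega(p).
\end{equation}

Three facts about $\K_p$ will be used repeatedly. A vector with
$\tau_\varphi\le1$, conditioned on an event of probability at least $e^{-p}$,
lies in $\K_p$. If $Y\in\K_q$ and $q\ge p$, then $(p/q)Y\in\K_p$, by Jensen's
inequality. Finally, by \eqref{young}, $\K_p$ contains every constant vector of
length at most $\omega(p)$. The next lemma leads back from $\K_p$ to
$\varphi$-sub-Gaussian vectors.

\begin{lemma}\label{thin}
Let $Y\in\K_p$ and $0<\rho\le\min\{1,11e^{-p}\}$. Let $\eta$ be independent of
$Y$, with $\P(\eta=1)=\P(\eta=-1)=\rho/2$ and $\P(\eta=0)=1-\rho$. Then
$\tau_\varphi(\eta Y)\le8$.
\end{lemma}

\begin{proof}
We have $\E e^{\ip\theta{\eta Y}/8}=1+\rho\,\E(\cosh(\ip\theta Y/8)-1)$, and
$\cosh(cy)-1\le c^2\cosh y$ for $|c|\le1$. If $|\theta|\ge1$, the expectation is
at most $1+\frac{11}{64}e^{\varphi(|\theta|)}\le e^{\varphi(|\theta|)}$, because
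$\varphi(|\theta|)\ge1/2$. If $|\theta|\le1$, it is at most
$1+\frac{11}{64}e^{\varphi(1)}|\theta|^2\le1+|\theta|^2/2\le e^{\varphi(|\theta|)}$.
\end{proof}

The following lemma is the basis of our upper bounds. Choosing a good
exponential tilt through the logarithmic Laplace transform is a familiar device
in convex geometry; see Klartag \cite{Kl}.

\begin{lemma}\label{tilt}
Suppose that $\log\E e^{\ip\theta S}\le\Phi(|\theta|)$ for all $\theta\in\R^n$,
with $\Phi$ nondecreasing. Let $h,\lambda>0$ satisfy $\Phi(\lambda)\le h$, and let
$\Omega$ be an event with $\P(\Omega)\ge e^{-h}$. Then there are a probability
$\mathsf Q$ with $\mathsf Q(\Omega)=1$ and a vector $z$ with $|z|\le8h/\lambda$
such that
\[
\log\E_{\mathsf Q}e^{\ip\theta{S-z}}\le20h|\theta|^2/\lambda^2+\Phi(2|\theta|)
\qquad(\theta\in\R^n).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(\theta)=\log\E[e^{\ip\theta S}\mid\Omega]\le h+\Phi(|\theta|)$ and
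$H(\theta)=\Lambda(\theta)-8h|\theta|^2/\lambda^2$. The function $H$ is continuous
on $|\theta|<\lambda$, and $H\le0=H(0)$ on $\lambda/2\le|\theta|\le\lambda$. So its
maximum over $|\theta|\le\lambda$ is attained at some $\theta_*$ with
$|\theta_*|\le\lambda/2$, and $\Lambda(\theta_*)\ge0$. Let $\mathsf Q$ have density
$e^{\ip{\theta_*}S-\Lambda(\theta_*)}$ with respect to $\P(\cdot\mid\Omega)$, and
let $z=16h\theta_*/\lambda^2$. The quantity to be bounded is
\[
\Lambda(\theta_*+\theta)-\Lambda(\theta_*)-\ip\theta z .
\]
For $|\theta|\le\lambda/2$ it is at most $8h|\theta|^2/\lambda^2$, since
$H(\theta_*+\theta)\le H(\theta_*)$. For $|\theta|\ge\lambda/2$ it is at most
$h+\Phi(2|\theta|)+8h|\theta|/\lambda\le20h|\theta|^2/\lambda^2+\Phi(2|\theta|)$.
\end{proof}

\section{Distribution-dependent widths}

Let $T\subset\R^n$ be bounded and contain a nonzero point. We write
$\|x\|_T=\sup_{t\in T}|\ip xt|$, $R(T)=\sup_{t\in T}|t|$ and $g(T)=\E\|G\|_T$,
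where $G$ is a standard Gaussian vector.

\begin{definition}
The $\varphi$-width of order $p\ge1$ of $T$ is
\[
W_{\varphi,p}(T)=\sup\big\{(\E\|X\|_T^p)^{1/p}:\ \tau_\varphi(X)\le1\big\}.
\]
\end{definition}

The width is finite by \eqref{mom}. It is monotone in $p$ and in $T$, it is
subadditive for Minkowski sums, and $W_{\varphi,1}(T)\ge g(T)$. The width of a
given sub-exponential vector was used in \cite{SBR}. For us it is essential to
take the supremum over the whole class.

\begin{proposition}\label{width}
Let $1\le p\le q$.
\begin{enumerate}
\item[(a)] $\E\|Y\|_T\le LW_{\varphi,p}(T)$ for every $Y\in\K_p$. In particular,
$\omega(p)R(T)\le LW_{\varphi,p}(T)$.
\item[(b)] $W_{\varphi,q}(T)\le L(q/p)W_{\varphi,p}(T)$.
\item[(c)] Some $Y\in\K_p$ satisfies $\|Y\|_T\ge W_{\varphi,p}(T)/L$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $W=W_{\varphi,p}(T)$. Lemma \ref{thin} with $\rho=e^{-p}$ gives
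$W\ge\E\|Y\|_T/(8e)$, which is (a).

Let $\tau_\varphi(X)\le1$ and $r\ge p$. If $\P(\|X\|_T>M)\ge e^{-r}$, condition on
this event and multiply by $p/r$. The resulting vector lies in $\K_p$, so
$pM/r\le LW$ by (a). Hence $\P(\|X\|_T>LrW/p)\le e^{-r}$ for all $r\ge p$, and
integration gives (b).

For (c), choose $X$ with $\tau_\varphi(X)\le1$ and $(\E\|X\|_T^p)^{1/p}\ge W/2$.
By (b) with $q=2p$ and the Paley--Zygmund inequality,
$\P(\|X\|_T\ge W/4)\ge e^{-Lp}$. Condition on this event and divide by $L$.
\end{proof}

Like Talagrand's functional, the width has a deterministic description by
measures. The argument is the usual one for Pietsch's domination theorem. For a
finitely supported probability $\nu$ on $\R^n$, let
$f_\nu(x)=\int e^{\ip\theta x-\varphi(|\theta|)}\,d\nu(\theta)$.

\begin{proposition}\label{dual}
For $p\ge1$,
\[
W_{\varphi,p}(T)\asymp\inf_\nu\,\sup\{\|x\|_T:\ f_\nu(x)\le e^p\}.
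\]
\end{proposition}

\begin{proof}
The vector $Y$ of Proposition \ref{width}(c) has $\E f_\nu(Y)\le e^p$, so
$f_\nu(Y)\le e^p$ with positive probability. This proves $\lesssim$.

Conversely, let $V$ be the span of $T$. Put $M=2LW_{\varphi,p}(T)$, with $L$ as in
Proposition \ref{width}(a), and consider the compact set
$D=\{x\in V:\|x\|_T=M\}$. No law on $D$ belongs to $\K_p$. Thus for every law
$\mu$ on $D$ there is $\theta\in V$ with
$\int e^{\ip\theta x-\varphi(|\theta|)}d\mu(x)>e^p$. By the minimax theorem, some
$\nu$ on $V$ has $f_\nu>e^p$ on $D$. The function $f_\nu$ is convex, depends only
on the projection onto $V$, and has $f_\nu(0)\le1$. So $f_\nu(x)\le e^p$ implies
$\|x\|_T<M$.
\end{proof}

\section{Upper bounds and lower bounds}

For $y\in\R^m$, let $y_1^*\ge\dots\ge y_m^*$ be the rearrangement of the numbers
$|y_i|$. For $1\le k\le m$, put
\[
|y|_{[k]}=\Big(\sum_{i\le k}(y_i^*)^2\Big)^{1/2},\qquad \ell_k=\log(em/k).
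\]
Note that $\ell_k\ge1$ and that $k\ell_k$ increases with $k$. The first theorem
does not require isotropy.

\begin{theorem}\label{top}
Let the rows of $A$ be independent with $\tau_\varphi(X_i)\le1$. Let $1\le k\le m$
and $p\ge\log(em)$. With probability at least $1-2e^{-p}$,
\begin{equation}\label{topb}
\sup_{t\in T}|At|_{[k]}\le L\big(\sqrt k\,\omega(\ell_k)R(T)+W_{\varphi,p}(T)\big).
\end{equation}
Moreover, the supremum of $\E\sup_{t\in T}|At|_{[k]}$ over all such matrices is
comparable to $\sqrt k\,\omega(\ell_k)R(T)+W_{\varphi,\log(em)}(T)$.
\end{theorem}

\begin{theorem}\label{dev}
Let $T\subset S^{n-1}$ and $K,u\ge1$. Let the rows of $A$ be independent and
isotropic with $\tau_\varphi(X_i)\le K$. With probability at least $1-Le^{-u}$,
\[
\sup_{t\in T}\big||At|^2-m\big|\le LK^2\Big(\sqrt m\,\big(W_{\varphi,1}(T)+\sqrt u\big)
+W_{\varphi,u+\log m}(T)^2\Big).
\]
\end{theorem}

\begin{theorem}\label{low}
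Let $T\subset S^{n-1}$, $0<\varepsilon<1$ and $0<\delta\le1/10$. If
\[
m\le\frac{W_{\varphi,\log(em/\delta)}(T)^2}{L\varepsilon},
\]
then there is a symmetric isotropic vector $X$ with $\tau_\varphi(X)\le2$ such that,
for rows that are independent copies of $X$, \eqref{JL} fails with probability
greater than $\delta$.
\end{theorem}

Theorem \ref{dev} with $u=\log(L/\delta)$, together with Proposition
\ref{width}(b), gives \eqref{suff}. Theorem \ref{low} is \eqref{nec}.

\begin{definition}
A set $T\subset S^{n-1}$ has \emph{critical dimension of order $m_*$} if the
following two statements hold for all $0<\varepsilon<1$ and $K\ge2$.
\begin{itemize}
\item If $m\ge C(\varepsilon,K)m_*$, then \eqref{JL} holds with probability at least
$9/10$ for all independent isotropic rows with $\tau_\varphi\le K$.
\item If $m\le m_*/L$, then \eqref{JL} fails with probability greater than $1/10$
for some i.i.d.\ isotropic rows with $\tau_\varphi\le2$.
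\end{itemize}
\end{definition}

\begin{corollary}\label{crit}
Let $T\subset S^{n-1}$. If $m_*\ge1/2$ satisfies
$W_{\varphi,\log(10em_*)}(T)^2\asymp m_*$, then $T$ has critical dimension of order
$m_*$. Such an $m_*$ exists for every $T$.
\end{corollary}

\begin{proof}
By Proposition \ref{width}(b), the widths of orders $\log(10em)$ and $\log(10em_*)$
differ by a factor of at most $L(1+|\log(m/m_*)|)$. Also
$1\lesssim W_{\varphi,1}(T)\le W_{\varphi,p}(T)$. Now apply Theorems \ref{dev} and
\ref{low}. For existence, take the least integer $m_*\ge1$ with
$m_*\ge W_{\varphi,\log(10em_*)}(T)^2$.
\end{proof}

The proofs need some preparation. We use a Bellman function, in the spirit of
Burkholder \cite{Bu}. Fix $T$ and $p\ge1$, and let
\[
\Psi(x)=320\,px^2/\lambda_p^2+\varphi(2x).
\]
For $0<b\le4$, let $\mathcal Y_b$ be the class of vectors $Y$ with
$\log\E e^{\ip\theta Y}\le b\Psi(|\theta|)$ for all $\theta$, and let
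$\mathcal Y_0=\{0\}$. Define
\[
F_b(x)=\sup_{Y\in\mathcal Y_b}\E\|x+Y\|_T .
\]

\begin{lemma}\label{bell}
The function $F_b$ is $R(T)$-Lipschitz, $F_b(x)\ge\|x\|_T$, and
$F_b(0)\le LW_{\varphi,p}(T)$. If $Y'\in\mathcal Y_{b'}$ and $b+b'\le4$, then
$\E F_b(x+Y')\le F_{b+b'}(x)$.
\end{lemma}

\begin{proof}
By \eqref{young}, $4\Psi(x/36)\le p+\varphi(x)$. So $Y/36\in\K_p$ for
$Y\in\mathcal Y_b$, and Proposition \ref{width}(a) bounds $F_b(0)$. The first two
claims are then immediate from the definition.

For the last claim, partition $\R^n$ into countably many Borel sets of diameter
at most $\epsilon$. In each set choose a point $y$, and a law in $\mathcal Y_b$ that
attains $F_b(x+y)$ to within $\epsilon$. Given $Y'$, draw $Y$ from the law attached
to the set containing $Y'$. Conditioning on $Y'$ shows that
$Y'+Y\in\mathcal Y_{b+b'}$, and
$\E\|x+Y'+Y\|_T\ge\E F_b(x+Y')-(1+2R(T))\epsilon$. Let $\epsilon\to0$.
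\end{proof}

Let $\mathcal S_k$ be the set of vectors in $\{0,\pm1\}^m$ with at most $k$ nonzero
entries. Its cardinality is at most $(2em/k)^k$.

\begin{lemma}\label{block}
Let the rows of $A$ be as in Theorem \ref{top}, and let $\ell_k\le p$. Fix
$\sigma\in\mathcal S_k$, $x\in\R^n$, $c\in[0,1]$ and $b\in[0,4-c^2]$, and put
$S=k^{-1/2}A^{\top}\sigma$. Then
\[
\P\big(F_b(x+cS)>F_{b+c^2}(x)+128R(T)\sqrt k\,\omega(\ell_k)\big)\le e^{-16k\ell_k}.
\]
\end{lemma}

\begin{proof}
Suppose not, and call the event $\Omega$. Apply Lemma \ref{tilt} with
\[
\Phi(y)=k\varphi(y/\sqrt k)\le\varphi(y),\qquad h=16k\ell_k,\qquad
\lambda=\sqrt k\,\lambda_{\ell_k}.
\]
Here $8h/\lambda=128\sqrt k\,\omega(\ell_k)$ and
$20h/\lambda^2=320\ell_k/\lambda_{\ell_k}^2\le320p/\lambda_p^2$. So under
$\mathsf Q$ we have $S-z\in\mathcal Y_1$. Since $\Psi(cy)\le c^2\Psi(y)$, it follows
that $c(S-z)\in\mathcal Y_{c^2}$. By Lemma \ref{bell},
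\[
\E_{\mathsf Q}F_b(x+cS)\le\E_{\mathsf Q}F_b(x+c(S-z))+R(T)|z|
\le F_{b+c^2}(x)+R(T)|z|.
\]
This contradicts $\mathsf Q(\Omega)=1$.
\end{proof}

\begin{lemma}\label{order}
For rows as in Theorem \ref{top}, with probability at least $1-e^{-14k}$,
\[
\sup_{t\in T}(At)_k^*\le L\ell_k\big(R(T)+W_{\varphi,1}(T)/\sqrt k\big).
\]
\end{lemma}

\begin{proof}
We have $k(At)_k^*\le\max_{\sigma\in\mathcal S_k}\|A^\top\sigma\|_T$. Apply Lemma
\ref{block} with $p=\ell_k$, $x=0$, $b=0$ and $c=1$ to each of the at most
$e^{2k\ell_k}$ vectors $\sigma$. Then use $\omega(\ell_k)\le\ell_k$ and
$F_1(0)\le LW_{\varphi,\ell_k}(T)\le L\ell_kW_{\varphi,1}(T)$.
\end{proof}

\begin{lemma}\label{trunc}
Let $Z_1,\dots,Z_m$ be independent with $\E Z_i^2\le v^2$, and let $h\le m$ be a
positive integer. With probability at least $1-3e^{-h}$,
\[
\Big|\sum_i(Z_i-\E Z_i)\Big|\le Lv\sqrt{mh}+\sum_{i\le h}Z_i^* .
\]
\end{lemma}

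\begin{proof}
Let $\kappa=ev\sqrt{m/h}$. The probability that at least $h$ of the $|Z_i|$ exceed
$\kappa$ is at most $(em/h)^h(v/\kappa)^{2h}=e^{-h}$. Truncation at $\kappa$ changes
the sum of the means by at most $mv^2/\kappa\le v\sqrt{mh}$. By Bernstein's
inequality, the centered sum of the truncated variables is at most
$L(v\sqrt{mh}+\kappa h)$ in absolute value, with probability at least $1-2e^{-h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{top}]
Write $R=R(T)$ and $W=W_{\varphi,p}(T)$. The left side of \eqref{topb} is the
supremum of $\|A^\top a\|_T$ over all $a$ with $|a|\le1$ and at most $k$ nonzero
entries. As in \cite{ALPT}, we cut $a$ into blocks according to the sizes of its
entries. Let $k_0\le k$ be the largest integer with $k_0\ell_{k_0}\le p$; it exists
because $\ell_1\le p$. Write $a=a^0+a'$, where $a^0$ carries the $k_0$ largest
entries.

\emph{The largest entries.} Take a $1/2$-net of the unit sphere of each coordinate
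subspace of dimension $k_0$. This gives at most
$\binom m{k_0}5^{k_0}\le e^{3p}$ points $y$. Each satisfies
$\tau_\varphi(A^\top y)\le1$, so $\P(\|A^\top y\|_T>e^4W)\le e^{-4p}$ by Markov's
inequality. Thus, with probability at least $1-e^{-p}$, we have
$\|A^\top a^0\|_T\le2e^4W$ for all $a$. If $k_0=k$, we are done. Otherwise
\begin{equation}\label{pk}
p<(k_0+1)\ell_{k_0+1}\le2k_0\ell_{k_0}.
\end{equation}

\emph{Discretization of the other entries.} Let $k_j=2^{j-1}k_0$ for $1\le j\le J$,
where $J$ is the last index with $k_J<k$. The $j$-th block of $a'$ consists of the
entries of $a$ with ranks in $(k_j,\min\{2k_j,k\}]$. These entries are bounded by
$a^*_{k_j}$. Monotonicity gives $k_j(a^*_{k_j})^2\le1$ and
$\sum_jk_j(a_{k_j}^*)^2\le2$. Round $\sqrt{k_j}\,a_{k_j}^*$ up to a multiple $c_j$ of
$2^{-j}$. Then $c_j\le1$ and $\sum_jc_j^2\le(\sqrt2+1/\sqrt3)^2\le4$. Hence $a'$ is a
convex combination of vectors
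\[
\sum_{j\le J}c_jk_j^{-1/2}\sigma^j,
\]
where the $\sigma^j\in\mathcal S_{k_j}$ have disjoint supports,
$c_j\in[0,1]\cap2^{-j}\mathbb Z$ and $\sum_jc_j^2\le4$. Call a sequence
$(c_j,\sigma^j)$ with these properties admissible.

The pair $(c_i,\sigma^i)$ takes at most
$3^{k_i}(2em/k_i)^{k_i}\le e^{3k_i\ell_{k_i}}$ values. Moreover,
\[
\sum_{i\le j}k_i\ell_{k_i}\le k_j\sum_{r\ge0}2^{-r}(\ell_{k_j}+r\log2)\le4k_j\ell_{k_j}.
\]
So there are at most $e^{12k_j\ell_{k_j}}$ admissible sequences of length $j$.

\emph{Adding the blocks.} For an admissible sequence of length $j$, put
\[
x_j=\sum_{i\le j}c_ik_i^{-1/2}A^\top\sigma^i,\qquad b_j=4-\sum_{i\le j}c_i^2,
\]
with $x_0=0$ and $b_0=4$. Since the supports are disjoint, $A^\top\sigma^j$ is
independent of $x_{j-1}$. By Lemma \ref{block}, applied conditionally on $x_{j-1}$,
the inequality
\begin{equation}\label{step}
F_{b_j}(x_j)\le F_{b_{j-1}}(x_{j-1})+128R\sqrt{k_j}\,\omega(\ell_{k_j})
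\end{equation}
fails with probability at most $e^{-16k_j\ell_{k_j}}$. By \eqref{pk}, the probability
that it fails for some $j$ and some admissible sequence is at most
\[
\sum_je^{-4k_j\ell_{k_j}}\le e^{-p}\sum_je^{-2k_j}\le e^{-p}.
\]
Outside this event we add up \eqref{step}. Using Lemma \ref{bell} and the bound
$\omega(\ell_{k_j})\le(1+\log(k/k_j))\,\omega(\ell_k)$ from \eqref{om}, we obtain
\[
\|x_J\|_T\le F_4(0)+128R\sum_{j\le J}\sqrt{k_j}\,\omega(\ell_{k_j})
\le LW+LR\sqrt k\,\omega(\ell_k).
\]
By convexity the same bound holds for $\|A^\top a'\|_T$. This proves \eqref{topb}.

\emph{The expectation.} The upper bound follows by integrating \eqref{topb} in $p$
and using Proposition \ref{width}(b). For the lower bound, take i.i.d.\ rows
$\eta Y/8$ as in Lemma \ref{thin}, in two ways. First let $\rho=1/m$, and let $Y$ be
given by Proposition \ref{width}(c) with $p=\log(em)$. Some row has $\eta\ne0$ with
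probability at least $1-1/e$, which yields the term $W_{\varphi,\log(em)}(T)$. Next
let $\rho=k/m$ and $Y=\omega(\ell_k)t_0/|t_0|$, where $t_0\in T$ and $|t_0|\ge R/2$.
At least $k$ rows have $\eta\neq0$ with probability at least $1/2$, which yields the
other term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dev}]
We follow the scheme of \cite{MP,M16}, in which the largest coordinates of each
link of a chain are treated separately. They are now controlled by Theorem
\ref{top} and Lemma \ref{order}, applied to $A/K$.

Write $W=W_{\varphi,1}(T)$, $p=u+\log m$ and $h_j=2^{j+2}$. Let $j_0\ge0$ be least
with $h_{j_0}\ge W^2+2u$, and put $k_0=h_{j_0}\le L(W^2+u)$. If $k_0>m$, the claim
follows from Theorem \ref{top} with $k=m$. Otherwise let $\ell=\ell_{k_0}$, and let
$j_1$ be the largest index with $h_{j_1}\le m$.

By the majorizing measure theorem \cite[Theorem 2.10.1]{Ta}, there are sets
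$T_j\subset T$ of cardinality at most $2^{2^j}$ and maps $\pi_j:T\to T_j$ such that
\begin{equation}\label{mmt}
\sum_j2^{j/2}|t-\pi_jt|\le Lg(T)\le LW\qquad(t\in T).
\end{equation}
Let $D_k=\{y\in T-T:|y|\le L_0W/\sqrt k\}$. For a suitable constant $L_0$, we have
$\pi_jt-\pi_{j-1}t\in D_k$ whenever $k\le h_j$, and $t-\pi_{j_1}t\in D_k$ whenever
$k\le m$. By Lemma \ref{order} and Theorem \ref{top}, with probability at least
$1-Le^{-u}$, the following bounds hold for all $k_0\le k\le m$:
\begin{gather}
\sup_{y\in T+T}(Ay)_k^*\le LK\ell_k,\qquad
\sup_{y\in D_k}(Ay)_k^*\le LK\ell_kW/\sqrt k,\label{os}\\
\sup_{t\in T}|At|_{[k_0]}^2\le LK^2\big(k_0\ell^2+W_{\varphi,p}(T)^2\big).\label{big}
\end{gather}
We work on this event.

\emph{Truncation.} Put $M=L_1K\ell$, with $L_1\ge2$ so large that \eqref{os} gives
$(At)^*_{k_0}\le M$ for all $t\in T$. Let $f(x)=\min\{x^2,M^2\}$ and
\[
Q(t)=\sum_i\big(f(\ip{X_i}t)-\E f(\ip{X_i}t)\big).
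\]
Since $\P(|\ip{X_i}t|>Ky)\le2e^{1-y}$, we have
$\E(\ip{X_i}t^2-M^2)_+\le LK^2e^{-\ell}\le LK^2k_0/m$. Fewer than $k_0$ coordinates
of $At$ exceed $M$ in absolute value. By isotropy and \eqref{big},
\begin{equation}\label{red}
\big||At|^2-m-Q(t)\big|\le LK^2\big(k_0\ell^2+W_{\varphi,p}(T)^2\big).
\end{equation}

\emph{One link.} For $s,s'\in T$, let $Z_i=f(\ip{X_i}s)-f(\ip{X_i}{s'})$. Then
\[
|Z_i|\le\min\{M^2,\ |\ip{X_i}{s-s'}\ip{X_i}{s+s'}|\}.
\]
Thus $(\E Z_i^2)^{1/2}\le LK^2|s-s'|$ by \eqref{mom}, and
$Z^*_{2k-1}\le(A(s-s'))_k^*\,(A(s+s'))_k^*$. If $s-s'\in D_h$, then \eqref{os} gives
\begin{equation}\label{link}
\sum_{i\le h}Z_i^*\le2k_0M^2+LK^2W\sum_{k\le h}\frac{\ell_k^2}{\sqrt k}
\le2k_0M^2+LK^2W\sqrt h\,\ell_h^2 .
\end{equation}

\emph{The chain.} For $j_0<j\le j_1$, apply Lemma \ref{trunc} with $h=h_j$ to each of
the at most $e^{h_j/2}$ pairs in $T_j\times T_{j-1}$. Apply it also, with $h=k_0$, to
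the variables $f(\ip{X_i}s)$ for each $s\in T_{j_0}$. The total failure probability
is at most $\sum_{j\ge j_0}3e^{-h_j/2}\le Le^{-u}$. Outside it, for all $t\in T$,
\begin{align*}
|Q(\pi_{j_0}t)|&\le LK^2\sqrt{mk_0}+k_0M^2,\\
|Q(\pi_jt)-Q(\pi_{j-1}t)|&\le LK^2\sqrt{mh_j}\,|\pi_jt-\pi_{j-1}t|
+2k_0M^2+LK^2W\sqrt{h_j}\,\ell_{h_j}^2,\\
|Q(t)-Q(\pi_{j_1}t)|&\le2k_0M^2+LK^2W\sqrt m .
\end{align*}
The last line uses \eqref{link} with $h=m$, together with
$\sum_i\E|Z_i|\le LK^2m|t-\pi_{j_1}t|$. There are at most $L\ell$ links. Moreover,
$k_0\ell^3\le L\sqrt{mk_0}$ and $\sum_{j\le j_1}\sqrt{h_j}\,\ell_{h_j}^2\le L\sqrt m$.
Summing and using \eqref{mmt}, we get $|Q(t)|\le LK^2\sqrt m\,(W+\sqrt u)$. Together
with \eqref{red}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Let $p=\log(em/\delta)$ and $W=W_{\varphi,p}(T)$. Take $Y$ from Proposition
\ref{width}(c), and $\eta$ from Lemma \ref{thin} with $\rho=4\delta/m\le11e^{-p}$. The
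vector $X^0=\eta Y/16$ has $\tau_\varphi(X^0)\le1/2$, so its covariance is at most
$I/2$. Let $\Sigma=I-\operatorname{Cov}(X^0)$ and
\[
X=X^0+\Sigma^{1/2}G,
\]
with $G$ independent of $X^0$. Then $X$ is symmetric and isotropic, and
$\log\E e^{\ip\theta X}\le\varphi(|\theta|/2)+|\theta|^2/2\le\varphi(2|\theta|)$.

Call a row active if its $\eta$ is nonzero. No row is active with probability at
least $1-4\delta$, and exactly one is active with probability at least
$4\delta(1-4\delta)$. In the first case, $A$ is distributed as the matrix $A_0$ with
independent rows $\Sigma^{1/2}G_i$. In the second case, up to the order of the rows,
it is distributed as the matrix $A_1$ obtained by adding $\xi Y/16$ to the first row
of $A_0$, where $\xi$ is an independent random sign.

Choose $t=t(Y)\in T$ with $|\ip Yt|\ge W/L$. Then
\[
|A_1t|^2-|A_0t|^2=\ip Yt^2/256+\xi\ip Yt\ip{\Sigma^{1/2}G_1}t/8 .
\]
The last term is nonnegative with probability at least $1/2$. In that case the
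difference exceeds $4\varepsilon m$, provided the constant in the hypothesis is large
enough, and \eqref{JL} cannot hold for both $A_0$ and $A_1$. So the failure
probabilities of $A_0$ and $A_1$ add up to at least $1/2$. Hence that of $A$ is at
least $2\delta(1-4\delta)>\delta$.
\end{proof}

\section{Examples and Applications}

\subsection{Restricted isometry property}
Let $\Sigma_s$ be the set of unit vectors in $\R^n$ with at most $s$ nonzero
coordinates.

\begin{theorem}\label{sparse}
Let $1\le s\le n$, $\ell=\log(en/s)$, $p\ge1$ and $q=\max\{p,\ell,2\}$. Then
\begin{equation}\label{wsp}
W_{\varphi,p}(\Sigma_s)\asymp\omega(q)\sqrt{1+s\ell/q}.
\end{equation}
The set $\Sigma_s$ has critical dimension of order
\[
m_*=s\log(en/s)\,\frac{\omega(\log en)^2}{\log en}.
\]
\end{theorem}

\begin{proof}
Let $\tau_\varphi(X)\le1$ and $r=\min\{s,\lfloor q/\ell\rfloor\}$. For a fixed set $J$
of $r$ coordinates, \eqref{mom} and a net of size $5^r\le5^q$ give
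$(\E|X_J|^q)^{1/q}\le L\omega(q)$. Now choose $J$ uniformly at random. It lies inside
the set of the $s$ largest coordinates of $X$ with probability
$\binom sr/\binom nr\ge e^{-r\ell}\ge e^{-q}$. Conditionally on this event, $|X_J|^2$
has mean $(r/s)\|X\|_{\Sigma_s}^2$. By Jensen's inequality,
\[
\E_J|X_J|^q\ge e^{-q}(r/s)^{q/2}\|X\|_{\Sigma_s}^q .
\]
Since $s/r\le1+2s\ell/q$, the upper bound in \eqref{wsp} follows.

For the lower bound, note that $\omega(p)G/\sqrt p\in\K_p$ by \eqref{young}, and
recall that $g(\Sigma_s)\asymp\sqrt{s\ell}$. So Proposition \ref{width}(a) settles the
case $p\ge\ell$. If $p<\ell$, let $X$ have independent coordinates
$\eta_j\omega(\ell)/8$, with $\eta_j$ as in Lemma \ref{thin} for $\rho=s/n$. Then
$\tau_\varphi(X)\le1$, and at least $s$ coordinates are nonzero with probability at
least $1/2$. Hence $W_{\varphi,1}(\Sigma_s)\gtrsim\sqrt s\,\omega(\ell)$, as required.

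Finally, $s/2\le m_*\le n\log en$ and $s\ell\ge\log en$. For $p=\log(10em_*)$ we
therefore have $q\asymp\log en$ and $W_{\varphi,p}(\Sigma_s)^2\asymp m_*$. Corollary
\ref{crit} applies.
\end{proof}

\subsection{Low-rank matrices}
Identify $d\times d$ matrices with vectors in $\R^{d^2}$, and let $\mathcal R_r$ be
the set of those with unit length and rank at most $r\le d$. Let $\Gamma$ be a standard
Gaussian $d\times d$ matrix, and let $P$ be an independent, uniformly distributed
orthogonal projection of rank $r$. We claim that
\begin{equation}\label{gp}
\log\E e^{\ip\Theta{\sqrt d\,\Gamma P}}\le
\begin{cases}
d|\Theta|^2/2&\text{for all }\Theta,\\
r|\Theta|^2&\text{if }|\Theta|^2\le1/2 .
\end{cases}
\end{equation}
Indeed, the expectation equals $\E e^{d|\Theta P|^2/2}$, which gives the first bound.
By the singular value decomposition and Jensen's inequality, it is at most
$\E e^{|\Theta|^2d|Pe_1|^2/2}$. The variable $d|Pe_1|^2$ has the law of a conditional
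expectation of a $\chi^2_r$ variable. So the last expectation is at most
$(1-|\Theta|^2)^{-r/2}$, which gives the second bound.

\begin{theorem}\label{rank}
For $1\le p\le d$,
\[
W_{\varphi,p}(\mathcal R_r)\asymp
\min\big\{\sqrt r\,\omega(d),\ d\,\omega(p)/\sqrt p\big\}.
\]
The set $\mathcal R_r$ has critical dimension of order
\[
m_*=\min\Big\{r\,\omega(d)^2,\ d^2\,\frac{\omega(\log ed)^2}{\log ed}\Big\}.
\]
\end{theorem}

\begin{proof}
We have $\|X\|_{\mathcal R_r}\le\sqrt r\,\|X\|_{\rm op}$. If $\tau_\varphi(X)\le1$,
then \eqref{mom} and a net of $9^{2d}$ pairs of unit vectors give
$(\E\|X\|_{\rm op}^d)^{1/d}\le L\omega(d)$. This is the first upper bound. The second
is \eqref{wsp} with $s=n=d^2$.

The two terms of the minimum are equal at $r_0=p\lambda_d^2/\lambda_p^2\ge1$. By
monotonicity, it suffices to prove the lower bound for $r\le r_0$. Let
$Y=\sqrt d\,\Gamma P/\lambda_d$. If $|\Theta|^2\le\lambda_d^2/2$, then \eqref{gp} and
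\eqref{young} give
\[
\log\E e^{\ip\Theta Y}\le r|\Theta|^2/\lambda_d^2\le p|\Theta|^2/\lambda_p^2
\le p+\varphi(|\Theta|).
\]
Otherwise
$\log\E e^{\ip\Theta Y}\le d|\Theta|^2/(2\lambda_d^2)\le\varphi(\sqrt2|\Theta|)$. Thus
$Y/\sqrt2\in\K_p$. As $Y$ has rank $r$, we have
$\E\|Y\|_{\mathcal R_r}=\E|Y|\asymp\sqrt r\,\omega(d)$, and Proposition
\ref{width}(a) gives the lower bound.

Since $d/2\le m_*\le d^3$, we have $\log(10em_*)\asymp\log ed$, and Corollary
\ref{crit} applies.
\end{proof}

\subsection{Johnson--Lindenstrauss lemma}
For the worst set of $N$ points, the dependence on $\varepsilon$ can also be
determined. The upper bound below is a Bernstein-type estimate of a known kind
\cite{KC}, and we include it for comparison.

\begin{theorem}\label{points}
Let $N\ge L$ and $0<\varepsilon\le1/2$, and put
\[
m_0=\varepsilon^{-2}\log N+\varepsilon^{-1}\omega(\log N)^2 .
\]
Let $T$ consist of the normalized differences of $N$ points. If $K\ge1$ and
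$m\ge LK^4m_0$, then \eqref{JL} holds with probability at least $9/10$ for all
independent isotropic rows with $\tau_\varphi\le K$. If $m\le m_0/L$ and the points are
$0,e_1,\dots,e_{N-1}$, then \eqref{JL} fails with probability greater than $1/10$ for
some i.i.d.\ isotropic rows with $\tau_\varphi\le2$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{dev} to each single point of $T$, with $u=L\log N$. By \eqref{mom}
and \eqref{om},
\[
W_{\varphi,u+\log m}(\{t\})^2\le L\omega(u)^2+L\log^2m\le L\omega(u)^2+L\sqrt m .
\]
A union bound proves the first claim.

For the second claim, let $Y$ be uniform on the vectors $\pm\omega(\log(N-1))e_j$.
Since $\sum_j(\cosh y_j-1)\le\cosh|y|$, \eqref{young} gives
$\E e^{\ip\theta Y}\le1+e^{\varphi(|\theta|)}$. So $Y\in\K_1$, and
$W_{\varphi,1}(T)\gtrsim\omega(\log N)$. Theorem \ref{low} now accounts for the second
term of $m_0$. The first term is needed for Gaussian rows. Indeed, the variables
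$|Ae_j|^2$ are then independent, and the standard lower bound on $\chi^2$ tails shows
that each exceeds $(1+\varepsilon)^2m$ with probability at least
$e^{-L(1+m\varepsilon^2)}$.
\end{proof}

The ratio $\omega(p)^2/p$ is bounded if and only if $\varphi(x)/x^2$ is bounded. So,
among the functions satisfying \eqref{ass}, the dimension
$C_\varphi\varepsilon^{-2}\log N$ suffices only in the sub-Gaussian case.

\subsection{Small distortion}
Theorem \ref{points} suggests that $W_{\varphi,1}(T)$ in \eqref{suff} might be replaced
by $g(T)$. This is false for every $\varphi$ outside the sub-Gaussian case.

\begin{theorem}\label{eps}
Suppose that $\varphi(x)/x^2$ is unbounded. For all $M\ge1$ and $m\ge1$, there are a
dimension $n$, a set $T\subset S^{n-1}$ with $g(T)\le2$ and $W_{\varphi,1}(T)\le LM$,
and i.i.d.\ isotropic rows with $\tau_\varphi\le2$, such that \eqref{JL} fails with
probability at least $3/16$ whenever $0<\varepsilon<1$ and
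$m\le M^2/(9\varepsilon^2)$.
\end{theorem}

\begin{proof}
Let $r=\lceil\lambda_d^2\rceil$, so that $r/d\to0$ as $d\to\infty$. The matrix
$X'=\sqrt{d/r}\,\Gamma P$ is isotropic. By \eqref{gp}, its logarithmic Laplace
transform is at most $|\Theta|^2$ when $|\Theta|^2\le r/2$, and at most
$d|\Theta|^2/(2\lambda_d^2)$ otherwise. In both cases it is at most
$\varphi(\sqrt2|\Theta|)$. With an independent random sign $\xi$, the vector
$X=(\xi,X')$ is therefore isotropic and has $\tau_\varphi(X)\le\sqrt2$. Put
$\kappa=M/d$ and
\[
T=\{(\sqrt{1-\kappa^2},\kappa B):B\in\mathcal R_{mr}\}.
\]
For large $d$ we have $\kappa\le1/2$, $mr\le d$ and
$g(T)\le1+2M\sqrt{mr/d}\le2$. By \eqref{wsp},
$W_{\varphi,1}(T)\le L+L\kappa d\le LM$.

The matrix $S=\sum_i\xi_iX_i'$ has rank at most $mr$. Given the signs and the
projections, it is Gaussian with $\E|S|^2=md^2$. By the Paley--Zygmund inequality,
$|S|\ge d\sqrt m/2$ with probability at least $3/16$. On this event, the points
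$t_\pm\in T$ given by $B=\pm S/|S|$ satisfy
\[
|At_+|^2-|At_-|^2=4\kappa\sqrt{1-\kappa^2}\,|S|\ge\sqrt3\,M\sqrt m>4\varepsilon m .
\]
This is incompatible with \eqref{JL}.
\end{proof}

Take $M=1/\varepsilon$ and $m=\lfloor\varepsilon^{-4}/9\rfloor$. By Proposition
\ref{width}(b), the quantity
$\varepsilon^{-2}g(T)^2+\varepsilon^{-1}W_{\varphi,\log(10em)}(T)^2$ is then
$O(\varepsilon^{-3}\log^2(1/\varepsilon))$. This is much smaller than $m$, and yet
\eqref{JL} fails.

\section{Discussions}

Under \eqref{ass}, the worst-case dimension at fixed distortion is now known for every
set, up to constant factors. For small distortion the picture is incomplete. The term
$\varepsilon^{-1}W_{\varphi,p}^2$ in \eqref{suff} is necessary for every set. The term
$\varepsilon^{-2}W_{\varphi,1}^2$ is attained by the sets of Theorem \ref{eps}, but
Theorem \ref{points} shows that it is too large for some other sets. We do not know
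which quantity describes this regime for an individual $T$.

Our lower bounds concern the worst law in the class, and a particular law may do
better. It would be interesting to find versions of Theorem \ref{top} for smaller
classes, such as log-concave vectors. Our argument does not apply to them as it stands,
because Lemma \ref{tilt} conditions on an arbitrary event, and this destroys
log-concavity.

\end{document}
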